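# Ethical Bandits without Stationary Traffic: Tight Worst-Case Limits on Delivered Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

An ethical bandit features products without seeing the arriving consumer's segment, and it is judged by a power mean that weights $K$ segments equally. Rombach, Li, and Liberali (2026) show that ethical Thompson Sampling reaches the full information welfare, given sufficient exploration and i.i.d. arrivals. We determine how much of that welfare can be delivered when the order of arrivals is arbitrary. Preferences remain stationary, each segment's best click rate is at least a known constant, and every segment makes sufficiently many visits. In the worst case over preferences, catalog sizes, and arrival orders, the best guaranteed fraction depends on the inequality aversion $\alpha$. It equals $1$ for egalitarian welfare. For $1<\alpha<\infty$, it is at least $1-1/\alpha$ and tends to exactly this value as $K$ grows. It is $\Theta(1/\log K)$ for proportional welfare and $\Theta(K^{-(1-\alpha)/(2-\alpha)})$ for fixed $0\le\alpha<1$, which gives $\Theta(K^{-1/2})$ for utilitarian welfare. An explicit demographic-blind policy attains these guarantees. The matching impossibility results cover every demographic-blind policy and use very large catalogs, although three segments and two products already force a permanent loss for every finite $\alpha$.

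**Keywords:** Multiarmed Bandits; Algorithmic Fairness; Nonstationary Arrivals; Power Mean Welfare; Competitive Analysis; Lower Bounds.

## 1 Introduction

A platform's audience changes even when individual tastes do not. Religious holidays, school terms, and expansion into new regions bring different demographic groups at different times. A firm that cares about each group must therefore serve some of them before it has met the others, and it cannot know which of today's groups will return.

Rombach, Li, and Liberali (2026), henceforth RLL, study ethical product featuring with a stable audience. Their ethical Thompson Sampling (TS) uses segment labels to learn from completed visits but never to choose the current product. It pursues a utilitarian, proportional, or egalitarian target in which segments count equally. Their simulations show that fairness gains arrive slowly, and their theory shows that the shortfall eventually disappears. That theory assumes i.i.d. arrivals, and RLL list evolving segments as a direction for future work.

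The arrival assumption looks dispensable. The ethical target does not involve segment shares, so a firm that knew all preferences would reach it under any traffic by holding one allocation fixed. Moreover, a segment that visits often enough can be learned from a negligible fraction of its visits. This suggests that a large sample from each segment should suffice, whatever the order.

We show that, with three or more segments, this is true only for the egalitarian principle. Under every other principle in RLL's family, some welfare is lost however much data is collected. Table 1 gives the size of the loss.

**Table 1: Best Worst-Case Fraction of Full Information Welfare**

| Principle | Inequality aversion | I.i.d. arrivals (RLL) | Arbitrary arrival order |
|---|---|---|---|
| Egalitarian | $\alpha=\infty$ | $1$ | $1$ |
| Intermediate | $1<\alpha<\infty$ | $1$ | $1-1/\alpha$ as $K\to\infty$ |
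| Proportional | $\alpha=1$ | $1$ | $\Theta(1/\log K)$ |
| Intermediate | $0<\alpha<1$ | $1$ | $\Theta(K^{-(1-\alpha)/(2-\alpha)})$ |
| Utilitarian | $\alpha=0$ | $1$ | $\Theta(K^{-1/2})$ |

*Notes:* Entries are limits as every segment's number of visits grows. The third column assumes sufficient exploration. The last column takes the worst case over all catalog sizes.

The paper contributes three results. First, we construct a *promise bandit* that attains the last column of Table 1 while respecting RLL's separation of learning from allocation. The number of visits it needs from each segment does not depend on the horizon or the arrival order.

Second, and most importantly, we construct one family of seasonal markets showing that no demographic-blind policy does better. The bound is exact in the limit for $\alpha>1$ and tight up to constant factors for $\alpha\le1$. It holds even if the firm is told the current segment shares and the exact click rates of every segment that has entered.

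Third, we show that the egalitarian guarantee requires a change of algorithm. With many segments arriving in turn, egalitarian TS can do almost as poorly as featuring a product at random.

Section 2 places these results in the literature, and Sections 3 and 4 describe the setting and the policy. Section 5 states the theorems, and Section 6 discusses their implications and limits. All proofs appear in Web Appendix A.

## 2 Literature Review

### 2.1 Fair Learning with Stationary and Adversarial Data

Hossain et al. (2021) learn a common distribution over arms that maximizes Nash welfare in a stationary environment. Manupriya et al. (2025) require that each agent receive a fraction of its best reward, a scaling similar to RLL's. With adversarial rewards and bandit feedback, Zhang et al. (2024) rule out sublinear regret for per-round Nash welfare. Blum et al. (2018) show that group-unaware learners can fail to preserve equal error rates under adversarial arrivals. Ling and Ziani (2026) measure the cost of group-blindness against a group-aware oracle. Our benchmark is itself demographic-blind, and our preferences never change.

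The closest learning results apply $\alpha$-fair welfare to cumulative rewards. Si Salem et al. (2022) prove that vanishing regret is impossible against an unrestricted adversary. For $\alpha<1$, Sinha et al. (2023) obtain the constant approximation factor $(1-\alpha)^{-(1-\alpha)}$ for the sum of $\alpha$-fair utilities when every agent has demand in every round. In RLL's framework, equal weighting divides each segment's total by its size, which is unknown until the end. We show that no constant factor is then possible for $\alpha\le1$. For $\alpha=1$ the sizes cancel from the welfare ratio. Our logarithmic gap therefore also applies to cumulative Nash welfare, even when the adversary fixes each agent's rewards and varies only their timing.

### 2.2 Online Fair Division

When divisible items arrive online for $K$ known agents, Barman et al. (2022) and Huang et al. (2025) study the whole power mean family. The latter determine the competitive ratios up to lower order terms: constant for utilitarian, logarithmic for Nash, and about $\sqrt K$ for egalitarian welfare. Banerjee et al. (2022) obtain logarithmic ratios for arriving public goods. Kash et al. (2014) consider arriving agents who receive private resources irrevocably. In our setting, segments come and go while sharing one revisable allocation, and the ranking found by Huang et al. is reversed.

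### 2.3 Sources of the Techniques

Maximin allocation of scaled utilities corresponds to the bargaining solution of Kalai and Smorodinsky (1975). Our egalitarian guarantee rests on its population monotonicity (Thomson 1983).

For finite $\alpha$, our update is a Bregman (1967) projection, and its analysis follows the primal-dual method for online convex programs (Azar et al. 2016). The proportional case resembles arguments of Banerjee et al. (2022), who also speak of promised utility, and of Huang et al. (2025).

Our lower bound adapts the idea of hiding a good solution in a recursive instance, which Bartal et al. (2006) use for online independent sets. Its parameters for $\alpha>1$ come from the extremal sequence for Hardy's inequality with a negative exponent (Knopp 1928). To our knowledge, the characterization in Table 1 is new.

## 3 Ethical Allocation under Arbitrary Traffic

### 3.1 Preferences and Welfare

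We retain RLL's static model. There are $K$ segments and $A$ products, and segment $k$ clicks on product $a$ with probability $p_{ka}\in(0,1)$. Scaled utilities are $v_{ka}=p_{ka}/\max_{a'}p_{ka'}$. They form a matrix $V$ with rows $v_k$. An allocation $\psi$ in the simplex $\Delta_A$ gives segment $k$ utility $v_k\cdot\psi$.

Fix $\alpha\in[0,\infty]$ and put $\rho=1-\alpha$. Welfare and its full information value are

$$
W(x)=\Big(\frac1K\sum_{k=1}^K x_k^{\rho}\Big)^{1/\rho},\qquad W^*(V)=\max_{\psi\in\Delta_A}W(V\psi). \tag{1}
$$

Here $W$ is the geometric mean for $\alpha=1$ and the minimum for $\alpha=\infty$. Extended continuously to $[0,\infty)^K$, it is symmetric, nondecreasing, concave, and homogeneous of degree one. Giving probability $1/K$ to each segment's favorite product shows that $W^*\ge1/K$. RLL's utilitarian sum and proportional product have the same maximizers as (1). We use means so that ratios are in units of utility.

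### 3.2 Delivered Welfare

A *market* consists of the click rates and a sequence of segment labels $k_1,\dots,k_T$. Both are fixed in advance and hidden from the firm. In period $t$, a *policy* chooses $\psi_t$ using past labels, products, and clicks, together with its own randomness. A product is drawn from $\psi_t$. Only then are the click and the label $k_t$ revealed. Policies may know $K$, $A$, $T$, and the constants below.

**Assumption 1 (Stationary, Detectable Preferences).** *Click rates do not change over time, and $\max_a p_{ka}\ge\mu$ for every $k$, where $\mu\in(0,1)$ is a fixed constant.*

**Assumption 2 (Sufficient Visits).** *The number $N_k$ of visits by segment $k$ is at least $n$, for every $k$.*

RLL's ethical regret scores every period's allocation for all segments. With changing traffic, this would charge the firm for consumers who are absent. We instead average over each segment's own visits, as RLL do in their Proposition 1. The *delivered utility* of segment $k$ is

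$$
D_k=\frac1{N_k}\sum_{t:\,k_t=k}v_k\cdot\psi_t. \tag{2}
$$

**Definition 1 (Deliverable Fraction).** *$G_\alpha(K)$ is the supremum of the numbers $g$ with the following property. For every $K'\le K$, every $A$, and every $\varepsilon>0$, there are an integer $n$ and a policy such that*

$$
\mathbb E\,W(D)\ge(g-\varepsilon)\,W^*(V)
$$

*in every market with $K'$ segments and $A$ products that satisfies Assumptions 1 and 2.*

The function $G_\alpha$ is nonincreasing in $K$, and the case $K'=1$ shows that $G_\alpha\le1$. Because $n$ may be arbitrarily large, a value below one is a loss that more data cannot remove.

For comparison, suppose arrivals are i.i.d. and every segment-product pair is observed infinitely often. RLL's Theorem 1 then gives $W(V\psi_t)\to W^*$ in probability under ethical TS. By the martingale law of large numbers, $D$ approaches the time average of $V\psi_t$, so concavity yields $\mathbb E\,W(D)\to W^*$. This is the third column of Table 1.

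## 4 Promise Bandit Model

### 4.1 The Promise Rule

Suppose first that the rows of $V$ become known one at a time, and number them in that order. In this subsection, a row may be any vector in $[0,1]^A$ with largest entry $1$. After seeing $j$ rows, the firm adopts an allocation $\phi_j$. Segment $k$ could make nearly all of its visits at any later stage, so the firm can count only on the *floor*

$$
\underline x_k=\min_{k\le j\le K}v_k\cdot\phi_j .
$$

For $\alpha=\infty$, the rule lets $\phi_j$ maximize $\min_{k\le j}v_k\cdot\psi$.

For finite $\alpha$, the rule maintains a vector of promised utilities in

$$
F_j=\{x\in(0,\infty)^j:\ \text{some }\psi\in\Delta_A\text{ has }v_k\cdot\psi\ge x_k\text{ for all }k\le j\}.
$$

It uses an exponent $\beta>0$ and an entry price $\lambda\ge0$, chosen as

$$
(\beta,\lambda)=\begin{cases}(\alpha,\,0), & 1<\alpha<\infty,\\ (1,\,1), & \alpha=1,\\ (1-\rho/2,\ \eta^{-\beta})\ \text{ with }\eta=K^{-\rho/(1+\rho)}, & 0\le\alpha<1.\end{cases}
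$$

Let $f(x)=x^{1-\beta}/(1-\beta)$, or $f(x)=\ln x$ if $\beta=1$. When row $j$ arrives, it receives the price $c_j^{(j-1)}=\lambda$. Promises and prices are then updated by

$$
x^{(j)}=\operatorname*{argmax}_{x\in F_j}\sum_{k\le j}\big[f(x_k)-c_k^{(j-1)}x_k\big],\qquad c_k^{(j)}=\big(x_k^{(j)}\big)^{-\beta}\quad(k\le j). \tag{3}
$$

An incumbent's term in (3) peaks at its existing promise. The rule thus spends nothing on raising an incumbent's utility, since that segment may already have left.

For $1\le\alpha<\infty$, $\phi_j$ is any allocation that meets the promises $x^{(j)}$. For $\alpha<1$, $\phi_j$ is the average of such an allocation and one that gives probability $1/j$ to a favorite product of each known segment.

### 4.2 Restricted Learning

Given $\varepsilon\in(0,1/4]$, set

$$
m=\Big\lceil\frac{2A^2}{\varepsilon^2\mu^2}\ln\frac{3KA}{\varepsilon}\Big\rceil,\qquad n_0=\Big\lceil\frac{2mA}{\varepsilon}\Big\rceil .
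$$

The promise bandit starts with no admitted segments and an arbitrary $\phi_0$. Each period has three steps.

1. If $j$ segments have been admitted, the allocation module draws a product from $\psi_t=(1-\varepsilon)\phi_j+\varepsilon\mathbf 1/A$.
2. The restricted learning module records the label and the click.
3. A segment is admitted as soon as it has seen every product $m$ times. Its click rates are estimated from the first $m$ responses to each product. The scaled estimate $\hat v_k$ is passed to the promise rule and never revised. If all of its estimates are zero, we set $\hat v_k=\mathbf 1$.

The current label plays no part in step 1, so the policy satisfies RLL's information separation.

## 5 Theoretical Analyses

We first bound the welfare of the promise bandit from below, then bound that of every policy from above, and finally compare the two.

### 5.1 Guarantees for the Promise Bandit

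One inequality drives the analysis for all finite $\alpha$.

**Lemma 1 (Monotone Promises).** *Problem (3) has a unique solution, and no promise ever increases. For every $\psi\in\Delta_A$, the utilities $y=V\psi$ and the final promises $x=x^{(K)}$ satisfy*

$$
\sum_k y_kx_k^{-\beta}\le\lambda\sum_k y_k+\sum_k\int_\lambda^{x_k^{-\beta}}s^{-1/\beta}\,ds. \tag{4}
$$

See Web Appendix A.1. The integral in (4) converges at zero exactly when $\beta>1$. In that range the entry price can be zero and $K$ drops out of the guarantee, which explains the threshold at $\alpha=1$. Define

$$
g_\alpha(K)=\begin{cases}1, & \alpha=\infty,\\ 1-1/\alpha, & 1<\alpha<\infty,\\ 1/(2+2\ln K), & \alpha=1,\\ (\rho^2/8)\,K^{-\rho/(1+\rho)}, & 0\le\alpha<1.\end{cases}
$$

**Lemma 2 (Welfare of the Floors).** *For any rows presented in any order, the promise rule satisfies $W(\underline x)\ge g_\alpha(K)\,W^*(V)$.*

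Because Lemma 2 holds for every input, it also covers estimated rows that are admitted in a data-dependent order.

**Theorem 1 (Finite Sample Guarantee).** *Under Assumptions 1 and 2 with $n\ge n_0/\varepsilon$, the promise bandit satisfies*

$$
\mathbb E\,W(D)\ge(1-4\varepsilon)\,g_\alpha(K)\,W^*(V).
$$

*Consequently, $G_\alpha(K)\ge g_\alpha(K)$.*

Web Appendices A.2 and A.3 prove these two statements. The policy does not use $T$, and it needs $O(A^3\mu^{-2}\varepsilon^{-4}\log(KA/\varepsilon))$ visits per segment.

### 5.2 Limits on Every Policy

Our impossibility results use traffic that is stationary within seasons. A *seasonal design* has the following parts:

- a random state $\theta$ with finitely many values;
- a matrix $V(\theta)\in[0,1]^{K\times A}$ whose rows have largest entry $1$;
- a finite ordered list of seasons $u$, each with a positive integer weight $w_u$ and a nonempty audience $S_u(\theta)$.

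Neither $w_u$ nor $|S_u|$ depends on $\theta$, and every segment belongs to some audience. The *size* of segment $k$ is $\sum_{u:\,k\in S_u}w_u$.

Let $I_u$ record the audiences of all seasons up to and including $u$, together with the rows of their members. A *plan* chooses allocations $\phi_u$ that are functions of $I_u$. It delivers

$$
d_k=\frac{\sum_{u:\,k\in S_u}w_u\,v_k\cdot\phi_u}{\sum_{u:\,k\in S_u}w_u}. \tag{5}
$$

**Lemma 3 (Reduction to Seasons).** *Suppose every plan has $\mathbb E\,W(d)\le h$, and $W^*(V(\theta))\ge h^*>0$ for all $\theta$. Then $G_\alpha(K)\le h/h^*$.*

*The bound persists if policies are told each season's audience and its click rates when the season starts. If sizes always differ by a factor less than $K$, it also persists when Definition 1 is restricted to markets with $\max_kN_k\le K\min_kN_k$.*

Web Appendix A.4 gives the argument. A small design already separates the egalitarian principle from the rest. There are two products and two seasons of equal weight, and $\theta$ is uniform on $\{1,2\}$. Set

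$$
v_1=(1,0),\quad v_2=(0,1),\quad v_3=v_\theta,\qquad S_1=\{1,2\},\quad S_2=\{3-\theta,\,3\}. \tag{6}
$$

The newcomer shares the taste of the segment that has just left. In hindsight the firm should have favored that segment, but it had no way to identify it.

**Proposition 1 (Three Segments Suffice).** *For every finite $\alpha$, design (6) shows that $G_\alpha(3)<1$.*

This is verified in Web Appendix A.5. To obtain tight bounds, we nest the same uncertainty at many scales.

**Nested Design.** Choose integers $L,b\ge2$, positive integers $q_1,\dots,q_L$, and values $1=y_1\ge\dots\ge y_L\ge0$. Write $s_i=q_i+\dots+q_L$.

*Segments.* Take a complete $b$-ary tree with leaves at level $1$ and root at level $L$. Each leaf holds a cohort of $s_1$ segments, so $K=s_1b^{L-1}$.

*Products.* A *schedule* $\omega$ assigns each segment an exit level $\omega(k)$, with exactly $q_i$ members of every cohort assigned to level $i$. There is one product for each schedule. The state $\theta$ is a uniformly random schedule.

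*Seasons.* The seasons are the nodes in depth-first post-order: the subtrees of a node are listed one after another, followed by the node itself. For a node $u$ at level $l$, set

$$
w_u=b^{l-1},\qquad S_u=\{k\text{ below }u:\theta(k)\ge l\},\qquad E_u(\omega)=\{k\text{ below }u:\omega(k)=l\}.
$$

Thus $E_u(\theta)$ is the set of segments that leave permanently after season $u$.

*Preferences.* For a segment $k$ at leaf $c$, set

$$
v_{k\omega}=\begin{cases}y_{\omega(k)}, & \text{if }E_u(\omega)=E_u(\theta)\text{ for every node }u\text{ preceding }c,\\ 0, & \text{otherwise.}\end{cases} \tag{7}
$$

The condition in (7) involves only earlier cohorts. It is therefore met by some $\omega$ with $\omega(k)=1$, and every row has largest entry $1$.

Each product is a forecast of who will leave when, and it favors the segments it expects to leave early. Once a forecast has been wrong, the product is worthless to all later cohorts. This limits what any product can offer a season's audience.

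**Lemma 4 (Capacity of a Season).** *Let $B_l=\sum_{j=1}^L\min\{1,b^{\,j-l}\}\,q_jy_j$. For every state $\theta$, every node $u$ at level $l$, and every product $\omega$,*

$$
\sum_{k\in S_u}v_{k\omega}\le b^{\,l-1}B_l .
$$

Let $W_q$ denote the power mean of order $\rho$ on $L$ coordinates with weights $q_i/s_1$.

**Theorem 2 (Nested Impossibility Bound).** *If $W_q(y)>0$, then*

$$
G_\alpha\big(s_1b^{L-1}\big)\le\frac{W_q(z)}{W_q(y)},\qquad\text{where}\quad z_i=\sum_{l=1}^{i}b^{\,l-i}\,\frac{B_l}{s_l}. \tag{8}
$$

Lemma 4 and Theorem 2 are proved in Web Appendices A.6 and A.7. For large $b$, $z_i$ approaches the weighted average of $y_i,\dots,y_L$. An informed firm can give $y_i$ to the segments that leave at level $i$. A learning firm cannot tell them apart from those that stay, so in expectation it gives them at most about this average.

### 5.3 The Deliverable Fraction

Suitable parameters in (8) match the guarantees of Theorem 1.

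**Theorem 3 (Tight Limits on Delivered Welfare).** *For every fixed $\mu\in(0,1)$:*

1. *$G_\infty(K)=1$ for all $K$, whereas $G_\alpha(K)<1$ for all finite $\alpha$ and all $K\ge3$.*
2. *For $1<\alpha<\infty$, $G_\alpha(K)\ge1-1/\alpha$ for all $K$, and $\lim_{K\to\infty}G_\alpha(K)=1-1/\alpha$.*
3. *For $K\ge8$, $\ \dfrac1{2+2\ln K}\le G_1(K)\le\dfrac{34}{\ln K}$.*
4. *For $0\le\alpha<1$, $G_\alpha(K)=\Theta\big(K^{-(1-\alpha)/(2-\alpha)}\big)$, with constants depending only on $\alpha$.*

*All four statements remain true if no segment makes more than $K$ times as many visits as another.*

The calculations are in Web Appendix A.8. The loss requires three conditions at once. It vanishes if all preferences are known in advance, because the firm can hold the optimal allocation fixed. It vanishes if labels may be used for allocation, because the firm can run one bandit per segment. It also vanishes under i.i.d. arrivals, by RLL's theorem.

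### 5.4 Ethical Thompson Sampling

The egalitarian target survives arbitrary traffic, but RLL's algorithm for it does not. Egalitarian TS draws all click rates from their posteriors, scales the rows, and plays a maximin allocation of the sampled matrix. It therefore accommodates imagined preferences of segments that have not yet arrived.

**Proposition 2 (Failure of Egalitarian TS).** *Fix $A\ge2$, $\varepsilon>0$, and a Beta prior used independently for every segment-product pair. There is a $K$ such that, for every $n$, some market satisfying Assumption 1 with $K$ identical segments and $n$ visits from each has $W^*=1$, while egalitarian TS obtains $\mathbb E\min_kD_k\le1/A+\varepsilon$.*

See Web Appendix A.9. Uniformly random featuring already delivers at least $1/A$ to every segment.

## 6 Conclusion

RLL distinguish the fairness that a policy targets from the fairness that it delivers, and under i.i.d. arrivals the gap is temporary. Under arbitrary arrival orders it can be permanent. In the worst case, a constant share of the target survives for any number of segments exactly when $\alpha>1$, and that share is $1-1/\alpha$.

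This adds a consideration to the choice of ethical principle. RLL find that egalitarian learning is costly in its early stages, which can favor the utilitarian and proportional rules. When the audience changes, however, those two rules have much weaker worst-case guarantees than the egalitarian one. A firm need not adopt the maximin rule to gain protection: with enough visits per segment, $\alpha=10$ secures essentially 90% of its target under any arrival order.

Several limitations remain. First, the nested design uses up to $L^K$ products, and we do not determine the deliverable fraction for a fixed small catalog. Second, our designs let segments disappear for whole seasons, and milder fluctuations may cost much less. Third, the leading constants for $\alpha\le1$ are open, and we have not optimized the sample size in Theorem 1. Finally, we study consumer welfare only. The click cost of the promise bandit and its performance on field data are left for future work.

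## Web Appendix A: Proofs

### A.1 Proof of Lemma 1

The closure of $F_j$ is compact and convex, and it contains $(1/A,\dots,1/A)$. The objective in (3) is upper semicontinuous on this closure, with the value $-\infty$ allowed, so it attains its maximum.

A maximizer has no zero coordinate. For $\beta\ge1$, the objective would equal $-\infty$ there. For $\beta<1$, its directional derivative toward $(1/A,\dots,1/A)$ would be $+\infty$. The maximizer thus lies in $F_j$, and strict concavity makes it unique.

The $k$th partial derivative of the objective at $x^{(j)}$ is $c_k^{(j)}-c_k^{(j-1)}$. Lowering one coordinate slightly is always feasible, so this derivative is nonnegative. Hence prices never fall and promises never rise.

The vector $(y_1,\dots,y_j)$ lies in the closure of $F_j$. The first order condition therefore gives

$$
\sum_{k\le j}\big(c_k^{(j)}-c_k^{(j-1)}\big)y_k\le\sum_{k\le j}\big(c_k^{(j)}-c_k^{(j-1)}\big)x_k^{(j)}\le\sum_{k\le j}\int_{c_k^{(j-1)}}^{c_k^{(j)}}s^{-1/\beta}\,ds .
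$$

The second inequality holds because $x_k^{(j)}=(c_k^{(j)})^{-1/\beta}$ and the integrand is decreasing. Now sum over $j$. The price of segment $k$ runs from $\lambda$ to $x_k^{-\beta}$, so both sides telescope and yield (4). ∎

### A.2 Proof of Lemma 2

**Case 1: $\alpha=\infty$.** The maximin value of the first $j$ rows is at least that of all $K$ rows. Hence $v_k\cdot\phi_j\ge W^*$ whenever $k\le j$.

In the remaining cases, let $y=V\psi^*$ attain $W^*$, and let $x$ be the final promises. By Lemma 1, $\underline x\ge x$ when $\alpha\ge1$, and $\underline x_k\ge x_k/2+1/(2K)$ when $\alpha<1$.

**Case 2: $1<\alpha<\infty$.** Inequality (4) reads

$$
\sum_ky_kx_k^{-\alpha}\le\frac{\alpha}{\alpha-1}\sum_kx_k^{1-\alpha}.
$$

Since $W$ is concave and homogeneous of degree one,

$$
W(y)\le\nabla W(x)\cdot y=W(x)\,\frac{\sum_ky_kx_k^{-\alpha}}{\sum_kx_k^{1-\alpha}}\le\frac{\alpha}{\alpha-1}\,W(x).
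$$

**Case 3: $\alpha=1$.** Inequality (4) gives $\sum_ky_k/x_k\le K+\sum_k\ln(1/x_k)$. Put $r=W^*/W(x)$. The arithmetic-geometric mean inequality, together with $W^*\ge1/K$ and $\ln r\le r/2$, gives

$$
r\le\frac1K\sum_k\frac{y_k}{x_k}\le1+\ln\frac{r}{W^*}\le1+\frac r2+\ln K .
$$

Hence $r\le2+2\ln K$.

**Case 4: $0\le\alpha<1$.** Put $Y=\sum_ky_k^\rho$ and $X=\sum_kx_k^\rho$. If $Y<K\eta$, then $\eta W^*<\eta^{1+1/\rho}=1/K$. In that event $W(\underline x)\ge1/(2K)>\eta W^*/2$, which suffices.

Suppose instead that $Y\ge K\eta$. Extend the integrals in (4) to infinity and use $\sum_ky_k\le Y$ to obtain

$$
\sum_ky_kx_k^{-\beta}\le\eta^{-\beta}\Big(Y+\frac{\beta}{1-\beta}K\eta\Big)\le\frac{\eta^{-\beta}Y}{1-\beta}=\frac{2\eta^{-\beta}Y}{\rho}.
$$

Let $\nu=\rho/(\rho+\beta)\in(0,1)$. Then $\nu\le\rho$ and $\beta\nu=\rho(1-\nu)$. Since $y_k\le1$, Hölder's inequality gives

$$
Y\le\sum_ky_k^\nu=\sum_k\big(y_kx_k^{-\beta}\big)^\nu\big(x_k^\rho\big)^{1-\nu}\le\Big(\frac{2\eta^{-\beta}Y}{\rho}\Big)^{\nu}X^{1-\nu}.
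$$

As $\nu/(1-\nu)=\rho/\beta$, this rearranges to $X\ge(\rho/2)^{\rho/\beta}\eta^\rho Y$. Because $\beta\ge1/2$, it follows that

$$
W(x)\ge(\rho/2)^{1/\beta}\,\eta W^*\ge(\rho^2/4)\,\eta W^*.
$$

Finally, $W(\underline x)\ge W(x)/2$. ∎

### A.3 Proof of Theorem 1

**Estimation.** Generate clicks from independent Bernoulli sequences, one for each segment-product pair, so that $\hat p_{ka}$ is the mean of the first $m$ entries of its sequence. Let $\tau=\varepsilon\mu/(2A)$. By Hoeffding's inequality, all estimates are within $\tau$ of the truth except with probability at most $2KAe^{-2m\tau^2}\le2\varepsilon/3$.

On this event, write $M=\max_ap_{ka}$ and $\hat M=\max_a\hat p_{ka}>0$. As in RLL's Lemma 2,

$$
|\hat v_{ka}-v_{ka}|=\frac{|\hat p_{ka}-p_{ka}+\hat v_{ka}(M-\hat M)|}{M}\le\frac{2\tau}{\mu}=\frac\varepsilon A .
$$

**Admission.** Given the past, each visit shows product $a$ with probability at least $\varepsilon/A$. The number of times segment $k$ sees $a$ in its first $n_0$ visits therefore stochastically dominates a binomial variable with mean at least $2m$. By Chernoff's bound, this number is below $m$ with probability at most $e^{-m/4}\le\varepsilon/(3KA)$.

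Thus, with probability at least $1-\varepsilon$, we have $\|\hat V-V\|_\infty\le\varepsilon/A$ entrywise, and every segment is admitted within its first $n_0$ visits. We work on this event.

**Welfare.** Let $v$ and $v'$ be rows with largest entry $1$ and $\|v-v'\|_\infty\le\varepsilon/A$. For every $\psi\in\Delta_A$,

$$
v\cdot\big((1-\varepsilon)\psi+\varepsilon\mathbf 1/A\big)\ge(1-\varepsilon)\big(v'\cdot\psi-\varepsilon/A\big)+\varepsilon/A\ge(1-\varepsilon)\,v'\cdot\psi. \tag{9}
$$

Taking $(v,v')=(\hat v_k,v_k)$ shows that $W^*(\hat V)\ge(1-\varepsilon)W^*(V)$.

Let $\underline x$ be the floors of the promise rule on $\hat V$. Taking $(v,v')=(v_k,\hat v_k)$ in (9) shows that each visit of segment $k$ after its admission has utility at least $(1-\varepsilon)\underline x_k$. These visits make up at least a fraction $1-\varepsilon$ of its total. By Lemma 2,

$$
W(D)\ge(1-\varepsilon)^2W(\underline x)\ge(1-\varepsilon)^3g_\alpha(K)W^*(V).
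$$

Taking expectations contributes one more factor $1-\varepsilon$, and $(1-\varepsilon)^4\ge1-4\varepsilon$. Since $g_\alpha$ is nonincreasing in $K$, we conclude that $G_\alpha(K)\ge g_\alpha(K)$. ∎

### A.4 Proof of Lemma 3

Let $g>0$ have the property in Definition 1. Fix $\varepsilon\in(0,g)$, and take the corresponding $n$ and policy for the design's $K$ and $A$.

**A random market.** For $\zeta\in(0,1)$ and a positive integer $R$, draw $\theta$ and set

$$
p_{ka}=\mu\big(\zeta+(1-\zeta)v_{ka}(\theta)\big).
$$

These rates lie in $(0,1)$ and satisfy Assumption 1. Their scaled utilities lie between $v_{ka}$ and $v_{ka}+\zeta$. Season $u$ lasts $Rw_u|S_u|$ periods, with labels drawn independently and uniformly from $S_u$. Season lengths do not depend on $\theta$.

**The policy induces a plan.** Let $\phi_u$ be the conditional expectation, given $\theta$, of the average of $\psi_t$ over season $u$. The conditional law of the interaction through season $u$ depends on $\theta$ only through $I_u$. This remains true if audiences and their click rates are announced at the start of each season. Hence $(\phi_u)$ is a plan. Let $d$ be as in (5).

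Let $M_k$ be $R$ times the size of segment $k$, and put $Z_k=\sum_{t:\,k_t=k}v_k\cdot\psi_t$. Given $\theta$, the label $k_t$ is independent of $\psi_t$, so $\mathbb E[Z_k\mid\theta]=M_kd_k$. Also, $N_k$ has conditional mean $M_k\ge R$ and conditional variance at most $M_k$.

When $N_k=0$, interpret $D_k$ and $Z_k/N_k$ as zero. Since $0\le Z_k\le N_k$,

$$
\Big|\frac{Z_k}{N_k}-\frac{Z_k}{M_k}\Big|\le\frac{|N_k-M_k|}{M_k},\qquad\text{and so}\qquad\mathbb E[D_k\mid\theta]\le d_k+\zeta+R^{-1/2}.
$$

Conditional Jensen's inequality, monotonicity, and uniform continuity of $W$ on $[0,3]^K$ give $\mathbb E\,W(D)\le h+o(1)$ as $R\to\infty$ and $\zeta\to0$.

**Comparison.** Conditional on $\theta$ and the label sequence, the policy faces a fixed market whose optimal welfare is at least $h^*$. By Chebyshev's inequality, $N_k/M_k\to1$ in probability. Assumption 2 therefore holds with probability tending to one. So does $\max_kN_k\le K\min_kN_k$, provided sizes differ by a factor less than $K$.

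As $W\ge0$, it follows that $\mathbb E\,W(D)\ge(1-o(1))(g-\varepsilon)h^*$. Thus $g-\varepsilon\le h/h^*$, and $\varepsilon$ was arbitrary. ∎

### A.5 Proof of Proposition 1

In design (6), $\phi_1$ does not depend on $\theta$, so its expected weight on product $\theta$ is $1/2$. Let $s\in[0,1]$ be the expected weight of $\phi_2$ on product $\theta$. Then

$$
\mathbb E\,(d_\theta,d_{3-\theta},d_3)=(1/2,\ 3/4-s/2,\ s).
$$

By symmetry and concavity of $W$, Lemma 3 applies with

$$
h=\max_{0\le s\le1}W(1/2,\,3/4-s/2,\,s),\qquad h^*=\max_{0\le r\le1}W(r,1-r,r).
$$

Fix a maximizing $s$ and put $r=1/4+s/2$. Averaging the first and third coordinates gives

$$
h\le W(r,1-r,r)\le h^*.
$$

One of these inequalities is always strict:

- If $\alpha=0$, the second is strict, because $r\le3/4$ while the unique optimum is $r=1$.
- If $0<\alpha<\infty$ and $s\ne1/2$, the first is strict, because averaging two unequal coordinates strictly raises $W$ when the remaining coordinate is positive.
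- If $0<\alpha<\infty$ and $s=1/2$, the second is strict, because $W(r,1-r,r)$ has derivative $1/3$ at $r=1/2$.

Hence $h<h^*$. ∎

### A.6 Proof of Lemma 4

Group the segments $k\in S_u$ with $v_{k\omega}>0$ by the value $j=\omega(k)$. Each member of group $j$ contributes $y_j$.

If $j\ge l$, the group has at most $b^{l-1}q_j$ members, because there are $b^{l-1}$ cohorts below $u$.

If $j<l$ and the group is nonempty, let $u'$ be the earliest level-$j$ node that has a member $k$ of the group below it. Since $\omega(k)=j<l\le\theta(k)$, we have $E_{u'}(\omega)\ne E_{u'}(\theta)$. Every leaf below a later level-$j$ node comes after $u'$, so by (7) its segments have zero utility for $\omega$. The whole group thus lies below $u'$ and has at most $b^{j-1}q_j$ members.

Summing over $j$ gives the bound $b^{l-1}B_l$. ∎

### A.7 Proof of Theorem 2

Product $\theta$ gives each segment $k$ utility $y_{\theta(k)}$, so $W^*(V(\theta))\ge W_q(y)$.

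Fix a plan and a node $u$ at level $l$. Let $J_u$ list the exit sets $E_{u'}(\theta)$ of all nodes $u'$ preceding $u$. The audience of a node is determined by the exits at its strict descendants, and the row of a segment is determined by the exits preceding its leaf. Hence $I_u$ is a function of $J_u$. In particular, so are $S_u$, the rows of its members, and $\phi_u$.

The schedule $\theta$ is independent across cohorts and uniform within each. For a cohort below $u$, the list $J_u$ reveals only which members have each exit level below $l$, because $u$ and its ancestors do not precede $u$. Therefore, for $k\in S_u$ and $i\ge l$,

$$
\Pr\big(\theta(k)=i\mid J_u\big)=q_i/s_l .
$$

Combining this with Lemma 4 gives

$$
\mathbb E\sum_{k\in S_u:\ \theta(k)=i}v_k\cdot\phi_u=\frac{q_i}{s_l}\,\mathbb E\sum_{k\in S_u}v_k\cdot\phi_u\le\frac{q_i}{s_l}\,b^{l-1}B_l. \tag{10}
$$

Let $\bar d_i$ be the average of $d_k$ over the $b^{L-1}q_i$ segments with $\theta(k)=i$. Such a segment attends one season at each level $l\le i$, and that season has relative weight at most $b^{l-i}$ in (5). There are $b^{L-l}$ nodes at level $l$. Summing (10) over them and over $l\le i$ yields

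$$
\mathbb E\,\bar d_i\le\frac1{b^{L-1}q_i}\sum_{l\le i}b^{l-i}\,b^{L-l}\,\frac{q_i}{s_l}\,b^{l-1}B_l=z_i .
$$

Symmetry and concavity give $W(d)\le W_q(\bar d)$. Jensen's inequality and monotonicity then give $\mathbb E\,W(d)\le W_q(z)$, and Lemma 3 proves (8). ∎

### A.8 Proof of Theorem 3

All lower bounds on $G_\alpha$ follow from Theorem 1, and Proposition 1 completes Item 1. For the other upper bounds, we use Theorem 2 and the fact that $G_\alpha$ is nonincreasing in $K$.

**Item 2.** Let $\gamma=1/(\alpha-1)$. Take $q_i=1$, so that $s_i=L-i+1$, and set $y_i=(s_i/L)^\gamma$. With $L$ fixed and $b\to\infty$,

$$
z_i\longrightarrow\frac1{s_i}\sum_{j\ge i}y_j=\kappa_{s_i}y_i,\qquad\text{where}\quad\kappa_s=\frac1s\sum_{r=1}^s\Big(\frac rs\Big)^\gamma .
$$

Since $y_i^\rho=L/s_i$, Theorem 2 gives

$$
\lim_{K\to\infty}G_\alpha(K)\le\left(\frac{\sum_{s=1}^L\kappa_s^\rho/s}{\sum_{s=1}^L1/s}\right)^{1/\rho}.
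$$

The Riemann sums $\kappa_s$ converge to $1/(1+\gamma)=1-1/\alpha$, and the harmonic series diverges. The right side therefore tends to $1-1/\alpha$ as $L\to\infty$.

**Item 3.** Take $q_i=1$, $y_i=2^{1-i}$, and $b=4$. Then

$$
B_l=y_l\Big(\sum_{j\ge l}2^{l-j}+\sum_{j<l}2^{j-l}\Big)\le3y_l,\qquad z_i\le\frac{3y_i}{s_i}\sum_{l\le i}2^{l-i}\le\frac{6y_i}{s_i}.
$$

The ratio in (8) is thus at most $6/(L!)^{1/L}\le6e/L$. The design has $L4^{L-1}\le8^{L-1}$ segments. Choosing $L=\lfloor\log_8K\rfloor+1$ gives

$$
G_1(K)\le\frac{6e\ln8}{\ln K}\le\frac{34}{\ln K}.
$$

**Item 4.** For an integer $s\ge2$, take $L=2$, $q=(1,s-1)$, $y=(1,0)$, and $b=\lceil s^{1/\rho}\rceil$. Then $B_1=1$ and $B_2=1/b$, so $z_1=1/s$ and $z_2\le2/(b(s-1))$. Consequently,

$$
\Big(\frac{W_q(z)}{W_q(y)}\Big)^\rho=z_1^\rho+(s-1)z_2^\rho\le s^{-\rho}+2s^{1-\rho}b^{-\rho}\le3s^{-\rho}.
$$

The design has $sb\le2s^{(1+\rho)/\rho}$ segments. For large $K$, choose $s=\lfloor(K/2)^{\rho/(1+\rho)}\rfloor$. This gives $G_\alpha(K)\le3^{1/\rho}/s=O(K^{-\rho/(1+\rho)})$, and $\rho/(1+\rho)=(1-\alpha)/(2-\alpha)$.

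**Segment sizes.** In design (6), sizes differ by a factor of $2<3$. In a nested design, they differ by a factor of $\sum_{l\le L}b^{l-1}<2b^{L-1}\le s_1b^{L-1}$, which is the number of segments. The final claim of the theorem follows from the last part of Lemma 3. ∎

### A.9 Proof of Proposition 2

Let $\zeta=\min\{\varepsilon,1\}/(2A)$, and give every segment the click rates $\mu(1,\zeta,\dots,\zeta)$. Then $W^*=1$. Let the segments arrive in consecutive blocks of $n$ visits. Throughout the first block, rows $2,\dots,K$ are sampled independently from the prior.

Call a sampled row *focused on $a$* if its scaled utility is at most $\zeta$ for every product other than $a$. This event has a probability $c>0$ that depends only on $A$, $\zeta$, and the prior. In each period of the first block, every product therefore has a focused row with probability at least $1-A(1-c)^{K-1}$.

The uniform allocation gives each sampled row utility at least $1/A$, so any maximin allocation $\psi$ does too. A row focused on $a$ then forces $\psi_a+\zeta\ge1/A$. If every product has a focused row, it follows that $\psi_1\le1/A+(A-1)\zeta$, and hence $v_1\cdot\psi\le1/A+A\zeta$. Therefore

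$$
\mathbb E\min_kD_k\le\mathbb E\,D_1\le\frac1A+\frac\varepsilon2+A(1-c)^{K-1}.
$$

The last term is at most $\varepsilon/2$ for a sufficiently large $K$ that does not depend on $n$. ∎
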